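# Quality Distortions under Costly Information: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monopolist posts a menu of qualities and prices, and a buyer then pays for a signal about his valuation. Mensch, Ravid, and Thereze show that, when learning costs are posterior-mean separable and every type is worth serving, an optimal menu underprovides quality to every realized type except the highest possible one. We give a short, self-contained proof of this theorem, using one cut in quality and one contraction of the buyer's signal. The proof covers every prior on a compact interval. It assumes strictly convex production and learning costs, a continuous marginal production cost, a Lipschitz marginal learning cost, and a quality cap that leaves room for efficiency.

## 1. Introduction

A buyer who is unsure of his needs can investigate them before choosing a product. How much he investigates depends on what is for sale, so a seller who changes her product line also changes the distribution of types she faces. This feedback complicates a basic question about screening: does a monopolist provide too little quality? The textbook argument lowers an excessive quality and collects the savings. With endogenous information, one must also control what the buyer learns after the change.

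Mensch, Ravid, and Thereze (2026), henceforth MRT, answer the question in the first of their main results, their Theorem 2. Quality is strictly below its efficient level at every realized type except the highest type the prior allows. In particular, the highest realized type is distorted whenever it falls short of that bound. This paper gives a simpler proof of their theorem.

**The Model** We work in MRT's version of the Mussa and Rosen (1978) problem. The seller commits to a menu, and the buyer responds by choosing a distribution of posterior means. His cost of learning is the expectation of a strictly convex function of the posterior mean. The prior may be discrete, continuous, or neither.

**Results** Theorem 1 is MRT's distortion theorem at full strength. Like them, we assume that serving every type is efficient and that the efficient qualities are feasible. We need somewhat less smoothness: both cost functions are strictly convex, the marginal production cost is continuous, and the marginal learning cost is Lipschitz. We also show that an optimal allocation needs no adjustment on null sets, except possibly at the highest possible type.

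Both proofs begin by writing quality as the marginal cost of learning plus an increasing function $p$, the marginal price of information. The main simplification lies in how quality is then lowered. MRT lower it from a given *type* upward, and the construction depends on how $p$ behaves there. They treat four situations separately: a uniform shift, a jump, a continuous increase from the left, and a continuous increase from the right. The last two require sequences of types at which the information constraint binds.

We instead remove a thin band from the *range* of $p$. This splits $p$ into two increasing functions. Complementary slackness says that a certain linear functional, nonnegative on increasing functions, vanishes at $p$. It therefore vanishes on both pieces, which is why the buyer keeps his signal. One computation then covers all four situations.

The remaining steps also shorten. The cut applies to open and closed upper intervals alike, so we need no lemma for passing between them and no normalization of the allocation at its jumps. One comparison of two difference quotients replaces MRT's chord inequality and its differentiation at both ends. We prove every ingredient, including the duality result that MRT cite.

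**Related Literature** The closest work is MRT, which merges earlier papers by Mensch and Ravid and by Thereze. The theorem is theirs. So are cost-compensating allocations, the tail inequality (3), and the idea of pairing a reduction in quality with a contraction of the signal. Our contribution is a simpler way to carry out these steps. We do not revisit their comparative statics or their results on menu size.

Lowering the qualities of all types above a threshold goes back to Mussa and Rosen (1978). Hellwig (2010) establishes downward distortion for arbitrary exogenous type distributions. Mensch (2022) studies the sale of an indivisible good to buyers who learn flexibly after seeing the mechanism.

Lemma 1 is a known duality result for linear persuasion; see Dworczak and Martini (2019), Dizdar and Kováč (2020), and Dworczak and Kolotilin (2024). The integral form of complementary slackness also comes from this literature. Our proof of the lemma combines a Hahn–Banach argument familiar from Strassen (1965) and from Choquet theory (Phelps, 2001) with a compactness step in the spirit of Dizdar and Kováč.

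## 2. Model

A seller (she) offers qualities in $[0,\bar q]$ to a buyer (he). The buyer's valuation has prior distribution $F_0$ on $\Theta=[\underline\theta,\bar\theta]\subset\mathbb R_+$, and both endpoints belong to $\operatorname{supp}F_0$. We take $\underline\theta<\bar\theta$, since with a single type the seller simply maximizes surplus. A sale of quality $q$ at price $t$ gives the buyer $\theta q-t$ and the seller $t-\kappa(q)$. The production cost $\kappa$ is strictly convex and continuously differentiable, with
$$
\kappa'(0)<\underline\theta\qquad\text{and}\qquad \kappa'(\bar q)\ge\bar\theta .
$$

We treat distributions as probability measures, and "increasing" means weakly increasing. A **signal** is a distribution $F$ of posterior means, that is, a mean-preserving contraction of $F_0$. Equivalently,
$$
\int f\,dF\le\int f\,dF_0\quad\text{for every continuous convex } f:\Theta\to\mathbb R .
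$$
Let $\mathcal I$ be the set of signals, and let $\underline\theta_F$ and $\bar\theta_F$ be the smallest and largest points of $\operatorname{supp}F$. Signal $F$ costs the buyer $\int c\,dF$, where $c:\Theta\to\mathbb R$ is strictly convex and has a Lipschitz derivative.

These assumptions hold throughout. They are implied by those of MRT, who take $\kappa$ to be twice continuously differentiable and strongly convex, and $c$ to be thrice differentiable with $c''$ positive and bounded.

As in MRT, a menu is represented by an **allocation**, an increasing function $Q:\Theta\to[0,\bar q]$. At posterior mean $\theta$, the buyer's gross value and the seller's profit are
$$
V_Q(\theta)=\int_{\underline\theta}^{\theta}Q(y)\,dy,
\qquad
\pi_Q(\theta)=\theta Q(\theta)-\kappa(Q(\theta))-V_Q(\theta).
$$
An outcome $(Q,F)$ is **incentive compatible** (IC) if $F$ maximizes $\int(V_Q-c)\,dG$ over $G\in\mathcal I$. It is **seller optimal** if it maximizes $\int\pi_Q\,dF$ among IC outcomes.

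## 3. Cost-Compensating Allocations

This section puts MRT's reduction of the seller's problem in the form we need. Given a signal $F$ and a bounded measurable function $p$ with indefinite integral $P$, define
$$
D_F(p)=\int P\,dF_0-\int P\,dF .
$$
The constant of integration is irrelevant. Since an increasing function has a convex integral,
$$
D_F\text{ is linear, and } D_F(p)\ge0\text{ whenever } p\text{ is increasing.}\tag{1}
$$

**Definition 1.** An increasing function $p:\Theta\to\mathbb R$ is an **$F$-marginal price** if
$$
D_F(p)=0\qquad\text{and}\qquad 0\le p+c'\le\bar q\ \text{ on }\operatorname{supp}F.\tag{2}
$$
The corresponding **cost-compensating allocation** is $Q_p=\min\{\bar q,(p+c')_+\}$.

Because $p+c'$ is increasing, the bounds in (2) hold on all of $[\underline\theta_F,\bar\theta_F]$. The next result is a version of MRT's Theorem 1.

**Proposition 1.** *Let $F$ be a signal.*

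*(i) If $p$ is an $F$-marginal price, then $(Q_p,F)$ is IC.*

*(ii) If $(Q,F)$ is IC, then some $F$-marginal price $p$ satisfies $Q_p=Q$ and $V_{Q_p}\le V_Q$ on $\operatorname{supp}F$.*

Part (i) lets us verify the buyer's incentives by checking (2). Part (ii) says that the seller can switch to a cost-compensating allocation and sell the same qualities at weakly higher prices. The proof is in Appendix A.1.

**Binary types** Suppose $F_0$ is supported on $\{\underline\theta,\bar\theta\}$ and $F\ne F_0$. Then $D_F(p)=0$ requires the convex function $P$ to meet its chord at an interior point, so $P$ is affine. On the interior of $\Theta$, a cost-compensating allocation is therefore $c'$ plus a constant, truncated to $[0,\bar q]$.

## 4. Downward Quality Distortions

Quality $q$ is efficient for type $\theta$ when $\kappa'(q)=\theta$, and is underprovided when $\kappa'(q)<\theta$. We now state the main result.

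**Theorem 1** (MRT, Theorem 2)**.** *Under the assumptions of Section 2, let $(Q^*,F^*)$ be seller optimal. There is an allocation $\hat Q$, equal to $Q^*$ both $F^*$-almost surely and at every $\theta<\bar\theta$, such that $(\hat Q,F^*)$ is seller optimal and*
$$
\kappa'(\hat Q(\theta))\le\theta\quad\text{for every }\theta\in\operatorname{supp}F^*,
$$
*with equality if and only if $\theta=\bar\theta$.*

We explain the argument here and prove it in Appendix A.2. Take an optimal outcome $(Q,F)$ with $Q=Q_p$. Call a nonempty set of the form $\{p>k\}$ or $\{p\ge k\}$ a **tail**.

The seller's first option is to lower quality on a tail $U$. She deletes a band of width $\varepsilon$, adjacent to $k$, from the range of $p$. As long as no realized quality becomes negative, (1) shows that the buyer keeps his signal. To first order, she saves $\varepsilon\kappa'(Q(\theta))$ on each sale in $U$ and gives up $\varepsilon a$ in price, where $a$ is the infimum of the types in $U$ that are offered positive quality. Optimality thus requires
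$$
\int_U\big[\kappa'(Q(\theta))-a\big]\,F(d\theta)\le0.\tag{3}
$$

Her second option is to have the buyer move two realizations toward each other. He is willing to do so within any interval on which $p$ is constant. On such an interval, profit rises with the type where quality is underprovided and falls where it is overprovided.

Now suppose a realized type $x<\bar\theta$ is not underprovided. If a tail begins at $x$, every higher realization has marginal cost above $x$, which violates (3). Otherwise $p$ is constant around $x$. The lower realizations that share this marginal price cannot be underprovided, or the seller would gain by moving them up and $x$ down. But then (3) fails for the tail $\{p\ge p(x)\}$.

**Example. (Variance reduction)** Let $c(\theta)=\frac\gamma2(\theta-\theta_0)^2$, where $\theta_0$ is the prior mean and $\gamma>0$. Suppose it is optimal to keep the buyer uninformed and sell him quality $q>0$. The marginal price can then be taken to be the constant $q$, and (3) with $U=\Theta$ gives
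$$
\kappa'(q)\le\max\{\underline\theta,\ \theta_0-q/\gamma\}<\theta_0 .
$$
This is MRT's observation that quality is distorted even when the buyer learns nothing. ∎

## 5. Concluding Remarks

We close with two comments on the assumptions.

**Unbounded derivatives of $c$.** MRT note that their theorem does not need bounded derivatives of $c$. Our proof extends as well. Suppose $c$ is continuous and strictly convex on $\Theta$, and $c'$ is locally Lipschitz on the interior, with possibly infinite limits at the endpoints. Three steps of the appendix change.

First, Lemma 1 for $\phi=V_Q-c$ needs a different truncation. Let $M=\max|\phi|$. It suffices to consider convex $P\ge\phi$ with $\int P\,dF_0\le M$. If $s$ is a subgradient of such a $P$ at the prior mean $\theta_0$, then $P(\theta)\ge-M+(s(\theta-\theta_0))_+$. Hence
$$
|s|\le L_0:=\frac{2M}{\int(\theta-\theta_0)_+\,dF_0}.
$$
Put $L=\max\{L_0,\ \bar q+|c'(\theta_0)|\}$. Then $\phi'\le L$ to the right of $\theta_0$, and $\phi'\ge-L$ to its left. Truncating the slope of $P$ to $[-L,L]$ while keeping $P(\theta_0)$ fixed therefore gives a convex $L$-Lipschitz function between $\phi$ and $P$.

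Second, in Proposition 1(ii), $P$ is Lipschitz and $P+c$ has a finite subgradient at each point of $\operatorname{supp}F$. So $c'$ is finite there, as the construction requires.

Third, Lemma 3 uses the Lipschitz bound only near $x$. We apply that lemma either at an interior $x$, or at $x=\bar\theta$ with quality strictly overprovided. In the latter case profit is decreasing near $x$, and (7) is immediate.

**Inefficiency of serving some types.** The assumption $\kappa'(0)<\underline\theta$ ensures that a type who is not underprovided has positive quality, which the seller can cut. MRT sketch a variant of their theorem without this assumption. We do not treat that variant.

## A. Proofs Appendix

### A.1. Proofs from Section 3

**Lemma 1.** *Let $\phi:\Theta\to\mathbb R$ be Lipschitz, and let $F$ maximize $\int\phi\,dG$ over $G\in\mathcal I$. Then there is a convex Lipschitz function $P\ge\phi$ with $P=\phi$ on $\operatorname{supp}F$ and $\int P\,dF=\int P\,dF_0$.*

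*Proof.* For continuous $\psi:\Theta\to\mathbb R$, set
$$
N(\psi)=\inf\Big\{\int P\,dF_0:\ P\text{ is continuous and convex},\ P\ge\psi\Big\}.
$$
The functional $N$ is finite and sublinear. By the Hahn–Banach theorem, some linear functional $\Lambda\le N$ has $\Lambda(\phi)=N(\phi)$. Since $\Lambda(\psi)\le\max\psi$ for all $\psi$, the Riesz theorem represents $\Lambda$ by a probability measure $G$. For convex $\psi$ we have $\int\psi\,dG\le N(\psi)=\int\psi\,dF_0$, so $G$ is a signal. Thus $N(\phi)=\int\phi\,dG\le\int\phi\,dF$.

The infimum defining $N(\phi)$ is attained. Indeed, if $\phi$ is $L$-Lipschitz, any competitor $P$ can be replaced by $\theta\mapsto\min_{y\in\Theta}\{P(y)+L|\theta-y|\}$. This function is convex and $L$-Lipschitz, and it lies between $\phi$ and $P$. The Arzelà–Ascoli theorem then gives an $L$-Lipschitz minimizer $P$, for which
$$
\int P\,dF_0\le\int\phi\,dF\le\int P\,dF\le\int P\,dF_0 .
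$$
Equality holds throughout, so the continuous function $P-\phi\ge0$ vanishes on $\operatorname{supp}F$. ∎

**Proof of Proposition 1.** (i) Let $P$ be an indefinite integral of $p$. The function $V_{Q_p}-c-P$ has derivative $Q_p-(p+c')$ almost everywhere. This derivative is zero on $[\underline\theta_F,\bar\theta_F]$, nonnegative to its left, and nonpositive to its right. After adding a constant to $P$, we therefore have $V_{Q_p}-c\le P$, with equality on $\operatorname{supp}F$. For every signal $G$,
$$
\int(V_{Q_p}-c)\,dG\le\int P\,dG\le\int P\,dF_0=\int P\,dF=\int(V_{Q_p}-c)\,dF .
$$

(ii) Take $P$ from Lemma 1 with $\phi=V_Q-c$, and put $W=P+c$. Then $W\ge V_Q\ge0$, and $W=V_Q$ on $\operatorname{supp}F$. At any $x\in\operatorname{supp}F$, the number $Q(x)$ is a subgradient of $V_Q$ relative to $\Theta$, and hence of $W$. Since $c$ is differentiable, $Q(x)-c'(x)$ is a subgradient of $P$ at $x$.

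Set $p=Q-c'$ on $\operatorname{supp}F$, and let $p$ be any subgradient of $P$ elsewhere. Then $p$ is increasing, has integral $P$, and satisfies (2). Moreover, $Q_p=Q$ on $\operatorname{supp}F$. Finally, let $z=\inf\{p+c'\ge0\}$. For $x\in\operatorname{supp}F$,
$$
V_{Q_p}(x)=\int_z^x(p+c')\,d\theta=W(x)-W(z)\le V_Q(x).\qquad∎
$$

### A.2. Proof of Theorem 1

Write $F=F^*$ and $K=\operatorname{supp}F$. By Proposition 1, there is an $F$-marginal price $p$ such that $Q:=Q_p$ agrees with $Q^*$ on $K$ and $(Q,F)$ is seller optimal. Define the wedge
$$
w(\theta)=\theta-\kappa'(Q(\theta)).
$$
We use two facts repeatedly. On $[\underline\theta_F,\bar\theta_F]$, the allocation $Q=p+c'$ is strictly increasing. And $Q(\theta)=0$ implies $w(\theta)>0$, because $\kappa'(0)<\underline\theta$.

#### A.2.1. The Allocation Perturbation

**Lemma 2.** *Let $U$ be a tail, that is, a nonempty set of the form $\{p>k\}$ or $\{p\ge k\}$.*

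*(i) If $b:=\inf U<\bar\theta$, then $F((b,\bar\theta])>0$.*

*(ii) If $U\cap K$ is nonempty and $Q>0$ on it, then (3) holds with $a=\inf\{\theta\in U:Q(\theta)>0\}$.*

*Proof.* For $\varepsilon>0$, let
$$
g_\varepsilon=\begin{cases}\min\{\varepsilon,(p-k)_+\}&\text{if }U=\{p>k\},\\[2pt] \min\{\varepsilon,(p-k+\varepsilon)_+\}&\text{if }U=\{p\ge k\}.\end{cases}
$$
Then $0\le g_\varepsilon\le\varepsilon$, and for each $\theta$ we have $g_\varepsilon(\theta)=\varepsilon\mathbf 1_U(\theta)$ once $\varepsilon$ is small. Both $g_\varepsilon$ and $p-g_\varepsilon$ are increasing. Since $D_F(p)=0$, (1) gives
$$
D_F(g_\varepsilon)=D_F(p-g_\varepsilon)=0.\tag{4}
$$

(i) Dividing by $\varepsilon$ and using bounded convergence yields $D_F(\mathbf 1_U)=0$. That is,
$$
\int(\theta-b)_+\,dF=\int(\theta-b)_+\,dF_0 .
$$
The right side is positive because $\bar\theta\in\operatorname{supp}F_0$.

(ii) For small $\varepsilon$, the increasing function $p-g_\varepsilon+c'$ takes the value $Q(\underline\theta_F)-\varepsilon\mathbf 1_U(\underline\theta_F)\ge0$ at $\underline\theta_F$. It is also at most $\bar q$ on $K$. By (4), $p-g_\varepsilon$ is thus an $F$-marginal price. Writing $Q_\varepsilon$ for its allocation, Proposition 1(i) shows that $(Q_\varepsilon,F)$ is IC.

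Let $U^+=U\cap\{Q>0\}$, an interval running from $a$ to $\bar\theta$. On $[\underline\theta,\bar\theta_F]$ the cap $\bar q$ does not bind, so $(Q-Q_\varepsilon)/\varepsilon$ lies in $[0,1]$ and converges pointwise to $\mathbf 1_{U^+}$ as $\varepsilon\downarrow0$. Hence, for $\theta\in K$,
$$
\frac{V_Q(\theta)-V_{Q_\varepsilon}(\theta)}{\varepsilon}\longrightarrow(\theta-a)\mathbf 1_{U^+}(\theta),
$$
and therefore
$$
\frac{\pi_{Q_\varepsilon}(\theta)-\pi_Q(\theta)}{\varepsilon}\longrightarrow\big[\kappa'(Q(\theta))-\theta+(\theta-a)\big]\mathbf 1_{U^+}(\theta).
$$
The last quotients are uniformly bounded, and optimality makes their $F$-integrals nonpositive. Since $U^+\cap K=U\cap K$, bounded convergence gives (3). ∎

#### A.2.2. The Information Perturbation

We say $p$ is *constant around* $x$ if it is constant on a neighborhood of $x$ relative to $\Theta$.

**Lemma 3.** *Suppose $x\in K$, $p$ is constant around $x$, and $w(x)\le0$. Then $w(y)\le0$ for $F$-almost every $y<x$ with $p(y)=p(x)$.*

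*Proof.* On the interval $J=\{p=p(x)\}\cap[\underline\theta_F,\bar\theta_F]$ we have $Q=p(x)+c'$. So $w$ is continuous on $J$, and differentiating $\pi_Q$ gives
$$
\pi_Q(v)-\pi_Q(u)=\int_u^v w\,dc'\qquad\text{for }u<v\text{ in }J.\tag{5}
$$
If $y\in J$, $y<x$, and $w(y)>0$, then (5) gives $\pi_Q(y+t)>\pi_Q(y)$ for all small $t>0$. Suppose these $y$ have positive probability. By countable additivity, there are rationals $t,\eta>0$ such that the set
$$
A=\Big\{y\in J:\ y\le x-2t,\ \ \frac{\pi_Q(y+t)-\pi_Q(y)}{t}\ge\eta\Big\}\tag{6}
$$
has $F(A)>0$. Since $w(x)\le0$ and $c'$ is increasing and Lipschitz, (5) also gives, for a sufficiently small $s\in(0,t/2)$,
$$
\frac{\pi_Q(v)-\pi_Q(v-s)}{s}<\eta\qquad\text{for all }v\in B:=J\cap[x-s,x+s].\tag{7}
$$
Moreover $F(B)>0$, because $x\in K$ and $p$ is constant around $x$.

Choose $\alpha>0$ with $\alpha s\le F(A)$ and $\alpha t\le F(B)$. Form $G$ from $F$ by moving mass $\alpha s$ from $A$ up by $t$, and mass $\alpha t$ from $B$ down by $s$, each drawn in proportion to $F$. For every continuous $f$,
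$$
\frac{1}{\alpha st}\int f\,d(G-F)
=\int\frac{f(y+t)-f(y)}{t}\,F(dy\mid A)-\int\frac{f(v)-f(v-s)}{s}\,F(dv\mid B).
$$
All these moves stay in $J$, and $y+t\le v-s$ for $y\in A$ and $v\in B$. We apply the identity three times.

- For convex $f$, the right side is nonpositive. So $G$ is a signal.
- For the integral $P$ of $p$, which is affine on $J$, it is zero. So $D_G(p)=0$. As $\operatorname{supp}G\subseteq[\underline\theta_F,\bar\theta_F]$, $p$ is a $G$-marginal price and $(Q,G)$ is IC.
- For $f=\pi_Q$, the identity still holds because $\pi_Q$ is bounded and continuous on $J$. The right side is positive by (6) and (7).

Thus $(Q,G)$ is an IC outcome that earns more than $(Q,F)$, a contradiction. ∎

#### A.2.3. Completing the Proof

We claim that
$$
w>0\text{ on }K\setminus\{\bar\theta\},\qquad\text{and}\qquad w(\bar\theta)\ge0\text{ if }F(\{\bar\theta\})>0.\tag{8}
$$
Suppose (8) fails at $x\in K$. Then $\kappa'(Q(x))\ge x$, and so $Q(x)>0$.

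*Case 1: $x=\underline\theta$, or $p$ is not constant around $x$.* By monotonicity of $p$, either $[x,\bar\theta]$ or $(x,\bar\theta]$ is a tail $U$. On $U$ we have $Q>0$ and $\kappa'(Q)\ge x$. The latter inequality is strict on a subset of $U$ with positive probability. For $x<\bar\theta$, this follows from Lemma 2(i), because $Q$ is strictly increasing on $K$. For $x=\bar\theta$, it is what the failure of (8) means. This contradicts Lemma 2(ii), in which $a=x$.

*Case 2: $x>\underline\theta$ and $p$ is constant around $x$.* Let $U=\{p\ge p(x)\}$. By Lemma 3,
$$
w(y)\le0\quad\text{for }F\text{-almost every }y\in U\text{ with }y<x.\tag{9}
$$
It follows that $Q>0$ on $U\cap K$. Otherwise we would have $\underline\theta_F\in U$, $Q(\underline\theta_F)=0$, and $\underline\theta_F<x$. Then $w$ would be continuous on $[\underline\theta_F,x]$ and positive at $\underline\theta_F$, hence positive on a set of positive probability, contrary to (9).

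So Lemma 2(ii) applies to $U$. Since $Q$ is continuous and positive at $x$, and $U$ contains a neighborhood of $x$, we have $a<x$. Almost every $y\in U$ below $x$ has $\kappa'(Q(y))\ge y\ge a$, by (9). Every $y\ge x$ has $\kappa'(Q(y))\ge x>a$. By continuity, $\kappa'(Q)>a$ on a whole neighborhood of $x$, which has positive probability. This contradicts (3), and (8) is proved.

Recall that $Q^*=Q$ on $K$. If $\bar\theta\notin K$, then (8) proves the theorem with $\hat Q=Q^*$.

Suppose instead that $\bar\theta\in K$, and let $q_e\in(0,\bar q]$ solve $\kappa'(q_e)=\bar\theta$. The point $\bar\theta$ is either an atom of $F$ or a limit of smaller points of $K$. In both cases, (8) and monotonicity give $Q^*\le q_e$ on $[\underline\theta,\bar\theta)$.

Define $\hat Q=Q^*$ on $[\underline\theta,\bar\theta)$ and $\hat Q(\bar\theta)=q_e$. Then $\hat Q$ is an allocation with $V_{\hat Q}=V_{Q^*}$, so $(\hat Q,F)$ is IC. Because $q_e$ uniquely maximizes $\bar\theta q-\kappa(q)$, this outcome earns strictly more than $(Q^*,F)$ unless $F(\{\bar\theta\})=0$ or $Q^*(\bar\theta)=q_e$. Optimality of $(Q^*,F)$ therefore forces $\hat Q=Q^*$ almost surely, so $(\hat Q,F)$ is seller optimal. It is efficient at $\bar\theta$ by construction, and by (8) it strictly underprovides quality at every other point of $K$. ∎
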